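\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\osc}{\operatorname{osc}}
\begin{document}

\begin{center}
{\Large\textbf{One Brownian Bridge for Increments of the Uniform Empirical and Quantile Processes: Sharp Separation of Interior Endpoints}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

\textbf{Abstract.} Necir recently gave weighted Gaussian approximations, valid down to the scale $\lambda/n$, for increments of the uniform empirical and quantile processes ending at a fixed point. We determine at which endpoints one sequence of Brownian bridges can provide both approximations. Let the two weight exponents satisfy $0<\nu,\eta<1/2$. Take a set of empirical endpoints and a set of quantile endpoints, which may depend on $n$ but stay in a compact subset of $(0,1)$. A common bridge with uniformly tight errors exists if and only if endpoints of different types are separated by at least a constant multiple of $n^{-1}(\sqrt n\log n)^{1/(1-2\gamma)}$, where $\gamma$ is the exponent attached to the right-hand endpoint. We also characterize the pairs of sets of fixed endpoints on which the two approximations hold. For $0<\nu,\eta<1/4$ they are exactly the pairs of $F_{\sigma\delta}$ sets contained in disjoint $F_\sigma$ sets. A common bridge never works for both processes at the same interior endpoint, even for $\nu=\eta=0$, and one joint assertion of Necir's theorem needs a smaller range of exponents. An application to randomly censored data is given.

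\section{Introduction}

Weighted Gaussian approximations are most useful when one Brownian bridge serves both the empirical and the quantile process, because a statistic built from the two can then be treated pathwise. For the ordinary processes such a bridge has been available since \cite{CsCsHM86}. This paper settles how far the same can be achieved for increments ending at interior points.

Let $U_1,U_2,\ldots$ be independent and uniform on $(0,1)$. Write $\mathbb U_n$ for the empirical distribution function of the first $n$ variables, $U_{k:n}$ for their order statistics, and $V_n(u):=U_{\lceil nu\rceil:n}$, with $U_{0:n}:=0$. Put
\[
\alpha_n(u):=\sqrt n\{\mathbb U_n(u)-u\},\qquad \beta_n(u):=\sqrt n\{u-V_n(u)\},\qquad 0\le u\le1 .
\]
By a \emph{coupling} we mean any sequence $\{B_n\}$ of standard Brownian bridges on an extension of the probability space of the sample. Fix $\lambda>0$. The coupling of \cite{CsCsHM86} satisfies
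\begin{align}
\sup_{\lambda/n\le u\le1-\lambda/n}\frac{n^\nu|\alpha_n(u)-B_n(u)|}{\{u(1-u)\}^{1/2-\nu}}&=\OP(1),\label{ord-e}\\
\sup_{\lambda/n\le u\le1-\lambda/n}\frac{n^\eta|\beta_n(u)-B_n(u)|}{\{u(1-u)\}^{1/2-\eta}}&=\OP(1)\label{ord-q}
\end{align}
for $0\le\nu<1/4$ and $0\le\eta<1/2$. The coupling of \cite{MvZ87} does so with the two ranges exchanged.

For increments, write $f(s;t):=f(t)-f(t-s)$. For $0<t\le1$ set, with $\sup\emptyset:=0$,
\begin{align*}
\Delta^e_{n,\nu}(t)&:=\sup_{\lambda/n\le s<t}\frac{n^\nu|\alpha_n(s;t)-B_n(s;t)|}{s^{1/2-\nu}},\\
\Delta^q_{n,\eta}(t)&:=\sup_{\lambda/n\le s<t}\frac{n^\eta|\beta_n(s;t)-B_n(s;t)|}{s^{1/2-\eta}}.
\end{align*}
Weighted limit theorems for increments go back to \cite{SW82,CsCsHM86,Alex87}. Necir \cite{Necir26}, following the announcement \cite{Necir17}, constructs for each fixed $t\in(0,1)$ a coupling with \eqref{ord-e} and $\Delta^e_{n,\nu}(t)=\OP(1)$ for $\nu<1/4$. His Theorem~1 also asserts \eqref{ord-q} for the same bridge and all $\eta<1/2$. Finally, it gives $\Delta^q_{n,\eta}(t)=\OP(1)$ for $\eta<1/2$, with $B_n(\cdot\,;t)$ replaced by an auxiliary process of the same law. We ask when the auxiliary process can be dispensed with.

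The obstacle is that $\beta_n$ near $t$ is governed by the observations near $V_n(t)$, which lies at a distance of order $n^{-1/2}$ from $t$. This shift underlies Bahadur--Kiefer theory \cite{Kiefer70,DM90}. The closest earlier work on its local effect is that of Deheuvels \cite{Deh97}. He showed that empirical and quantile increments at a fixed interior point may obey different strong laws, and deduced a lower bound for approximation by Kiefer processes. Those results do not say at which endpoints an arbitrary sequence of bridges can follow each process.

Our first theorem answers this for endpoints that may move with $n$. Say that a coupling \emph{serves} the sets $T_n,T_n'\subset(0,1]$ if
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\Big[\sup_{t\in T_n}\Pp\{\Delta^e_{n,\nu}(t)>M\}+\sup_{t'\in T_n'}\Pp\{\Delta^q_{n,\eta}(t')>M\}\Big]=0 .
\]
Here, and whenever an $\OP$ bound is called uniform in an endpoint, the supremum over endpoints stands outside the probability. Define
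\[
d_n(\gamma):=\frac1n\big(\sqrt n\,\log n\big)^{1/(1-2\gamma)},\qquad 0<\gamma<\tfrac12 .
\]
Then $d_n(\gamma)\to0$ for $\gamma<1/4$, whereas $d_n(\gamma)\to\infty$ for $\gamma\ge1/4$.

\begin{theorem}\label{T1}
Let $0<\nu,\eta<1/2$ and $T_n,T_n'\subset(0,1]$. Consider the condition that, for some $c>0$, all large $n$, and all $t\in T_n$ and $t'\in T_n'$,
\begin{equation}\label{gap}
t-t'\ge c\,d_n(\nu)\qquad\text{or}\qquad t'-t\ge c\,d_n(\eta).
\end{equation}
\begin{enumerate}
\item[(i)] If this condition holds, some coupling serves $T_n,T_n'$.
\item[(ii)] If it fails and all the sets lie in one compact subset of $(0,1)$, no coupling serves them. In fact, along a subsequence there are $t_n\in T_n$ and $t_n'\in T_n'$ such that $\Delta^e_{n,\nu}(t_n)+\Delta^q_{n,\eta}(t_n')\to\infty$ in probability for every coupling.
\end{enumerate}
\end{theorem}

For fixed endpoints, associate with a coupling the two sets
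\[
\mathcal E_\nu:=\{t\in(0,1):\Delta^e_{n,\nu}(t)=\OP(1)\},\qquad
\mathcal Q_\eta:=\{t\in(0,1):\Delta^q_{n,\eta}(t)=\OP(1)\}.
\]
Recall that an $F_\sigma$ set is a countable union of closed sets, and that an $F_{\sigma\delta}$ set is a countable intersection of $F_\sigma$ sets.

\begin{theorem}\label{T2}
Let $0<\nu,\eta<1/2$ and $T,T'\subset(0,1)$. There is a coupling with $T\subset\mathcal E_\nu$ and $T'\subset\mathcal Q_\eta$ if and only if the following two conditions hold.
\begin{enumerate}
\item[(a)] $T$ and $T'$ are contained in disjoint $F_\sigma$ sets.
\item[(b)] For all $t\in T$ and $t'\in T'$, one has $t<t'$ if $\nu\ge1/4$, and $t'<t$ if $\eta\ge1/4$.
\end{enumerate}
There is a coupling with $T=\mathcal E_\nu$ and $T'=\mathcal Q_\eta$ if and only if, in addition, $T$ and $T'$ are $F_{\sigma\delta}$ sets.
\end{theorem}

The last theorem concerns the four assertions of \cite[Theorem~1]{Necir26}.

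\begin{theorem}\label{T3}
Fix $t\in(0,1)$.
\begin{enumerate}
\item[(i)] For every coupling, $\Delta^e_{n,0}(t)+\Delta^q_{n,0}(t)\to\infty$ in probability.
\item[(ii)] If $0<\nu<1/2$ and $1/4\le\eta<1/2$, no coupling satisfies both $\Delta^e_{n,\nu}(t)=\OP(1)$ and \eqref{ord-q}. The same is true with the roles of the two processes exchanged.
\item[(iii)] For each $t'\in(0,1)\setminus\{t\}$, one coupling satisfies \eqref{ord-e}, \eqref{ord-q}, $\Delta^e_{n,\nu}(t)=\OP(1)$ and $\Delta^q_{n,\eta}(t')=\OP(1)$ for all $\lambda>0$ and all $0\le\nu,\eta<1/4$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Theorem~\ref{T3}(i), the auxiliary process in \cite{Necir26} cannot be removed. By (ii), the assertion made there that \eqref{ord-q} holds with the bridge used for the empirical increments is incorrect for $\eta\ge1/4$. Its proof identifies the newly constructed bridge with that of \cite{CsCsHM86}. The other three bounds of \cite{Necir26} and its censoring application are unaffected. Part (iii) recovers all four bounds with one bridge when the endpoints differ, and by (ii) neither of its two ranges can be enlarged.
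\end{remark}

\begin{remark}
Condition \eqref{gap} does not involve the number of endpoints, and the required distance depends only on the exponent at the right-hand endpoint. For $\nu=\eta=1/8$ it is of order $n^{-1/3}(\log n)^{4/3}$, and the power of the logarithm is exact. We make no claim of necessity for endpoints tending to $0$ or $1$, and we do not determine the required distance when an exponent is zero.
\end{remark}

\begin{remark}
Let $0<\nu,\eta<1/4$. By Theorem~\ref{T2}, any two disjoint countable sets occur as $(\mathcal E_\nu,\mathcal Q_\eta)$, even if both are dense. By inner regularity, any Lebesgue measurable set and its complement occur up to null sets. On the other hand, if $\mathcal E_\nu$ is dense, then $\mathcal Q_\eta$ is meagre. In particular, no coupling follows the empirical increments at every rational endpoint and the quantile increments at every irrational one.
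\end{remark}

The construction starts from the device in \cite{Necir26} of splitting the sample and pasting conditional bridges. Within each piece we use the dyadic scheme of \cite{KMT75}. The new difficulty is that the bridge may have to switch between the two processes polynomially many times. Each switch creates a mismatch of order $n^{-1/4}$, and these mismatches must not accumulate. We therefore tie the bridge to one process at all cut points, and insert the other process on slightly shortened random intervals. The last assertion of Theorem~\ref{T2} is modelled on the Hahn--Sierpi\'nski description of convergence sets of continuous functions \cite{Sier21}.

Section~\ref{Sec2} gives the application to censored data, and Section~\ref{Sec3} contains the proofs.

\section{Application to Censored Tail and Quantile Processes}\label{Sec2}

Consider $n$ independent copies $(Z_i,\delta_i)$ of $(\min(X,Y),\mathbb I\{X\le Y\})$, where $X$ and $Y$ are independent, nonnegative and continuously distributed. For $k=0,1$, let $H^{(k)}(v):=\Pp\{Z_1\le v,\delta_1=k\}$, and let $H_n^{(k)}$ be its empirical version. A bar denotes the tail, so that $\overline H^{(k)}:=H^{(k)}(\infty)-H^{(k)}$. Assume that $\theta:=H^{(1)}(\infty)$ lies in $(0,1)$. By \cite{EnKo92}, the variables
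\[
U_i:=\delta_iH^{(1)}(Z_i)+(1-\delta_i)\{\theta+H^{(0)}(Z_i)\}
\]
form a uniform sample. As in \cite{DeEn96,Necir26}, almost surely
\begin{align*}
\sqrt n\{\overline H_n^{(1)}(v)-\overline H^{(1)}(v)\}&=\alpha_n\big(\overline H^{(1)}(v);\theta\big),\\
\sqrt n\{\overline H_n^{(0)}(v)-\overline H^{(0)}(v)\}&=\alpha_n\big(\overline H^{(0)}(v);1\big).
\end{align*}
The weighted error for the uncensored tail process is thus $\Delta^e_{n,\nu}(\theta)$. For the censored tail process it is at most $\Delta^e_{n,\nu}(1)$.

Let $Q_n^{(1)}(u)$ be the $\lceil nu\rceil$th smallest uncensored observation. Then
\[
\sqrt n\big\{u-H^{(1)}\big(Q_n^{(1)}(u)\big)\big\}=\beta_n(u),\qquad 0<u\le H_n^{(1)}(\infty),
\]
and $H_n^{(1)}(\infty)=\theta+\OP(n^{-1/2})$. Quantile increments at levels below $\theta$ therefore describe the spacings of the uncensored observations. Theorem~\ref{T1} says how close to $\theta$ these levels may come if the tails and the spacings are to share a bridge.

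\begin{corollary}
Let $0<\nu,\eta<1/2$, $k_n/\sqrt n\to\infty$ and $k_n\le n\theta/2$. Consider couplings for which both tail processes have weighted error $\OP(1)$ with exponent $\nu$, and $\Delta^q_{n,\eta}(t')=\OP(1)$ uniformly in $0<t'\le\theta-k_n/n$. Such a coupling exists if and only if
\[
\liminf_{n\to\infty}\frac{k_n}{(\sqrt n\log n)^{1/(1-2\nu)}}>0 .
\]
In particular, it exists for some admissible $k_n$ if and only if $\nu<1/4$.
\end{corollary}

For sufficiency, apply Theorem~\ref{T1}(i) to $\{\theta,1\}$ and $(0,\theta-k_n/n]$. For necessity, apply Theorem~\ref{T1}(ii) to $\{\theta\}$ and $\{\theta-k_n/n\}$. The range $\nu<1/4$ in the censoring application of \cite{Necir26} is thus optimal once the bridge must also follow the uncensored spacings with a positive exponent.

\section{Proofs of Theorems~\ref{T1}--\ref{T3}}\label{Sec3}

We rescale time by $n$. For $0\le x\le n$ put
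\[
X^e(x):=\sqrt n\,\alpha_n(x/n),\qquad X^q(x):=\sqrt n\,\beta_n(x/n),\qquad W(x):=\sqrt n\,B_n(x/n),
\]
and $R^j:=X^j-W$ for each \emph{type} $j\in\{e,q\}$. Set $\rho_e:=1/2-\nu$ and $\rho_q:=1/2-\eta$. Dropping the exponent from the notation, we have
\begin{equation}\label{count}
\Delta_n^j(t)=\sup_{\lambda\le y<nt}\frac{|R^j(nt)-R^j(nt-y)|}{y^{\rho_j}} .
\end{equation}
Also let
\[
\omega_n:=n^{1/4}(\log n)^{1/2},\qquad g_n:=\sqrt n\log n,\qquad K_j:=\omega_n^{1/\rho_j}.
\]
For positive exponents, $K_e=nd_n(\nu)$, $K_q=nd_n(\eta)$, and $K_j/g_n$ grows at least like a positive power of $n$. We write $\osc(f,I):=\sup_{x,y\in I}|f(x)-f(y)|$, and $\|\cdot\|_p$ for the $L^p(\Pp)$ norm.

We use three published results. The first is \cite[Theorem~3]{KMT75}: there are bridges $G_m$ and absolute constants $C,c>0$ such that
\begin{equation}\label{kmt}
\Pp\big\{\sqrt m\,\sup|\alpha_m-G_m|>C\log m+x\big\}\le Ce^{-cx},\qquad x\ge0 .
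\end{equation}
The second is that \eqref{kmt} holds for $\beta_m$, with other bridges, when $0\le x\le\sqrt m$; see \cite{CR78} and \cite[Theorem~1.1]{CsCsHM86}. In both cases $\sqrt m$ times the uniform error has $L^p$ norm at most $C_p\log(m+1)$. For $\beta_m$, use $|\beta_m|\le\sqrt m$ and the Cauchy--Schwarz inequality on the exceptional event. The third result is Kiefer's bound \cite{Kiefer70,DM90},
\begin{equation}\label{kiefer}
\sup|X^e-X^q|=\OP(\omega_n).
\end{equation}
The first two results and L\'evy's modulus of continuity give
\begin{equation}\label{mod}
\sup_{0\le x,y\le n}\frac{|Z(x)-Z(y)|}{\sqrt{|x-y|\log n}+\log n}=\OP(1),\qquad Z\in\{X^e,X^q,W\}.
\end{equation}

To \emph{attach} a variable to a given one means to draw it from a prescribed conditional law, using fresh independent randomness. This leaves the sample unchanged.

\subsection{Incompatibility of nearby endpoints}\mbox{}

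\textbf{Step 1: Local form of $\alpha_n-\beta_n$.}

Let $\tau=\tau_n$ stay in a compact subset of $(0,1)$. Fix $0<\varepsilon\le1/20$ and put $\ell:=n^{-1/2+\varepsilon}$. Attach to the sample the bridge $G=G_n$ of \eqref{kmt}, and set $z:=G(\tau)$ and $h:=z/\sqrt n$.

Since $|\mathbb U_n(V_n(u))-u|\le1/n$, we have $|\beta_n(u)-\alpha_n(V_n(u))|\le n^{-1/2}$. By \eqref{kmt}, \eqref{kiefer} and Brownian scaling, the supremum of $|\beta_n-z|$ over $[\tau-\ell,\tau]$ is $\OP(\sqrt\ell)$. Hence, in supremum norm on this interval,
\[
V_n(u)=u-h+\OP(n^{-3/4+\varepsilon/2}),
\]
and by L\'evy's modulus
\[
\beta_n(u)=G(u-h)+\OP\big(n^{-3/8+\varepsilon/4}\sqrt{\log n}\big).
\]
On each side of $\tau$, the process $G$ is its linear interpolation plus a bridge, and the two bridges and $z$ are independent. Adjoining two independent normal variables, we can write $G(\tau-y)=z+w(y)+\OP(1)|y|$, where $w$ is a two-sided Wiener process independent of $z$. As $3/8-\varepsilon/4>9/25$ and $\ell+|h|=\OP(n^{-9/20})$, we obtain
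\begin{equation}\label{local}
\sup_{0\le s\le\ell}\big|(\alpha_n-\beta_n)(\tau-s)-\{w(s)-w(s+h)\}\big|=\oP(n^{-9/25}).
\end{equation}

Put
\[
\Omega_n:=\sqrt n\,\osc\big(\alpha_n-\beta_n,[\tau-\ell,\tau-\ell/2]\big).
\]
Condition on a value of $z$ with $1/M\le|z|\le M$. The interval $[\ell/2,\ell]$ contains at least $n^\varepsilon/(2M)$ points $s_i$ spaced $|h|$ apart. The variables $w(s_i)-w(s_i+h)$ are independent $\mathcal N(0,|h|)$. With probability tending to one, uniformly in such $z$, their range exceeds
\[
(|h|\varepsilon\log n)^{1/2}\ge(\varepsilon/M)^{1/2}\,\omega_n/\sqrt n .
\]
The variance of $z$ is bounded away from $0$ and $\infty$. Letting $M\to\infty$ and using \eqref{local}, we conclude that
\begin{equation}\label{lower}
\omega_n/\Omega_n=\OP(1).
\end{equation}
This is a property of the sample alone.

\textbf{Step 2: Proof of Theorem~\ref{T1}(ii).}

If the condition fails, then along a subsequence there are $t_n\in T_n$ and $t_n'\in T_n'$ such that, with $\tau:=\min(t_n,t_n')$,
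\[
n(t_n-\tau)=o(K_e),\qquad n(t_n'-\tau)=o(K_q).
\]
Choose $\varepsilon$ so small that $n\ell=o(\min(K_e,K_q))$. For any coupling, $X^e-X^q=R^e-R^q$. So \eqref{count} gives, for large $n$,
\begin{align*}
\Omega_n&\le2\{n(t_n-\tau+\ell)\}^{\rho_e}\Delta_n^e(t_n)+2\{n(t_n'-\tau+\ell)\}^{\rho_q}\Delta_n^q(t_n')\\
&\le o(\omega_n)\,\{\Delta_n^e(t_n)+\Delta_n^q(t_n')\}.
\end{align*}
The assertion follows from \eqref{lower}.

\textbf{Step 3: Proof of Theorem~\ref{T3}(i) and (ii).}

Take $\tau=t$. By \eqref{local}, in supremum norm over $n^{-7/10}\le s\le n^{-3/5}$,
\[
\frac{\alpha_n(s;t)-\beta_n(s;t)}{\sqrt s}=\frac{w(h+s)-w(h)-w(s)}{\sqrt s}+\oP(1).
\]
With probability tending to one, $|h|>n^{-3/5}$. Given such an $h$, the numerator on the right is $\sqrt2$ times a Wiener process on $[0,n^{-3/5}]$. The supremum of the absolute value of the ratio then has the law of
\[
\sqrt2\sup_{n^{-1/10}\le s\le1}|w(s)|/\sqrt s ,
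\]
which tends to infinity by the law of the iterated logarithm. The absolute value of the left side is at most $\Delta^e_{n,0}(t)+\Delta^q_{n,0}(t)$. This proves (i).

For (ii), choose $\varepsilon$ with $n\ell=o(K_e)$. The two assumed bounds would give
\[
\Omega_n=\OP\big((n\ell)^{\rho_e}\big)+\OP(n^{1/2-\eta})=\oP(\omega_n),
\]
contrary to \eqref{lower}. The exchanged statement is proved in the same way.

\subsection{Construction of a common bridge}\mbox{}

\textbf{Step 1: Coupling within one interval.}

Suppose that a random function $f$ on an interval satisfies
\begin{equation}\label{osc}
\E\,\osc(f,I)^p\le C_p(1+|I|)\qquad\text{for all $p\ge2$ and all subintervals $I$.}
\end{equation}
Then, for every $\rho>0$ and every point $x$,
\begin{equation}\label{weighted}
\E\sup_y\frac{|f(x)-f(y)|}{(1+|x-y|)^\rho}\le C,
\end{equation}
where $C$ depends only on $\rho$ and the constants $C_p$. To see this, take $p>1/\rho$ and sum over the intervals $[x-2^i,x+2^i]$, $i\ge0$.

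For $m\ge1$ and $0\le x\le m$, define
\[
Y_m^e(x):=\sqrt m\,\alpha_m(x/m),\qquad Y_m^q(x):=x-mU_{\lceil x\rceil:m-1},
\]
with $U_{0:m-1}:=0$ and $U_{m:m-1}:=1$. Both processes vanish at $0$ and $m$. The next lemma records the form of the dyadic scheme of \cite{KMT75} that we need; compare \cite{MvZ87}.

\begin{lemma}\label{L}
For each $m$ and each type $j$, one can attach to $Y_m^j$ a standard Brownian bridge $L$ such that $r(x):=Y_m^j(x)-\sqrt m\,L(x/m)$ satisfies \eqref{osc}, with constants independent of $m$.
\end{lemma}

\begin{proof}
Write $Y=Y_m^j$. Starting from $[0,m]$, split each interval $J=[a,a+D]$ with $D\ge2$ at $a+k$, where $k:=\lfloor D/2\rfloor$. Put $\pi:=k/D$, $\sigma_J^2:=D\pi(1-\pi)$ and
\[
y_J:=Y(a+k)-(1-\pi)Y(a)-\pi Y(a+D).
\]
Let $\varphi_J$ be the tent function on $J$ with value $1$ at $a+k$. At the integers, $Y=\sum_Jy_J\varphi_J$. We expose the splits one at a time, generation by generation. To each we attach a variable $\gamma_J$ that is standard normal given everything exposed before that split, and satisfies
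\begin{equation}\label{coef}
\|y_J-\sigma_J\gamma_J\|_p\le C_p\log D .
\end{equation}

For $j=e$, we have $y_J=N'-\pi N$, where $N$ and $N'$ count the points in $J$ and in its left part. Given the earlier splits, $N'$ is binomial with parameters $N$ and $\pi$. Use \eqref{kmt} at the point $\pi$, with sample size $N$. This yields $\gamma_J$ such that $y_J-\{N\pi(1-\pi)\}^{1/2}\gamma_J$ has conditional $L^p$ norm at most $C_p\log(N+2)$; if $N=0$, take a fresh normal variable. Since $|\sqrt N-\sqrt D|\le|N-D|/\sqrt D$ has bounded moments, \eqref{coef} follows.

For $j=q$, we have $y_J=(S/D)(k-D\xi)$, where $S:=m(U_{a+D:m-1}-U_{a:m-1})$. The ratio $\xi$ in which this spacing is split is independent of the earlier splits and has the law of $U_{k:D-1}$. The quantile version of \eqref{kmt}, with sample size $D-1$, yields $\gamma_J$ with $\|k-D\xi-\sigma_J\gamma_J\|_p\le C_p\log D$. Replacing $D-1$ by $D$ here costs only a bounded amount, and the case $D=2$ is trivial. The moment bounds $\|S-D\|_{2p}+\|k-D\xi\|_{2p}\le C_p\sqrt D$ for beta variables now give \eqref{coef}.

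The $\gamma_J$ are independent standard normal variables. Define $\sqrt m\,L(x/m)$ to be $\sum_J\sigma_J\gamma_J\varphi_J(x)$ plus fresh independent bridges on the unit intervals. This is L\'evy's construction of a Brownian bridge, and
\[
r=\sum_J(y_J-\sigma_J\gamma_J)\varphi_J+r_0 .
\]
The supremum of $|r_0|$ over each unit interval has bounded moments, so $r_0$ satisfies \eqref{osc}.

We may assume that $|I|\ge1$. The intervals split in generation $i$ have length within a factor $2$ of $D_i:=m2^{-i}>1$. At most $C(1+|I|/D_i)$ of them meet $I$, and their tents have slope at most $C/D_i$. By \eqref{coef}, this generation contributes at most
\[
C_p\min(1,|I|/D_i)\,(1+|I|/D_i)^{1/p}\log(2D_i)
\]
to $\|\osc(r,I)\|_p$. The terms with $D_i\le|I|$ sum to at most $C_p|I|^{1/p}$, and the others to at most $C_p\log(2|I|)$.
\end{proof}

The main construction is the following.

\begin{proposition}\label{P}
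For each large $n$, let $0=a_0<\dots<a_\kappa=n$ be integers with $a_i-a_{i-1}\ge3g_n$. Give each cell $\mathcal C=[a_{i-1},a_i]$ a type, and declare one of the two types to be \emph{leading}. Let $\mathcal C^\circ$ be $\mathcal C$ shortened by $g_n$ at each end other than $0$ and $n$. There is a coupling such that
\begin{equation}\label{global}
\sup|R^e|+\sup|R^q|=\OP(\omega_n).
\end{equation}
Moreover, for all fixed $0<\rho\le1/2$ and $c>0$, with $j$ denoting the type of $\mathcal C$,
\begin{equation}\label{cell}
\sup_{y\in\mathcal C^\circ}\frac{|R^j(x)-R^j(y)|}{(1+|x-y|)^\rho}=\OP(1).
\end{equation}
This bound is uniform over $x\in\mathcal C^\circ$ and over the cells that are of leading type or have length at least $c\,\omega_n^{1/\rho}$.
\end{proposition}

We prove it in Steps 2--4.

\textbf{Step 2: Splitting the sample.}

Let $j_0$ be the leading type. Put
\[
\mathcal S:=\sigma\{X^{j_0}(a_i):0<i<\kappa\},\qquad
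\Gamma:=1+\Big\lceil\max_{0<i<\kappa}|X^{j_0}(a_i)|\Big\rceil ,
\]
with $\Gamma:=1$ if $\kappa=1$. Then $\Gamma=\OP(\sqrt n)$, so the $\mathcal S$-measurable event $\{\Gamma\le g_n\}$ has probability tending to one.

On this event define the \emph{core} of each cell. For a cell of leading type it is the whole cell. For any other cell it is the cell shortened by $\Gamma$ at each end other than $0$ and $n$. The core contains $\mathcal C^\circ$, and its length is at least $|\mathcal C|/3\ge g_n$.

Different cores use different observations, as we now check.

If $j_0=e$, then, given $\mathcal S$, the points $nU_k$ falling in the different cells form independent uniform samples. Those in the $i$th cell have ranks from $a_{i-1}+X^e(a_{i-1})+1$ to $a_i+X^e(a_i)$. If the cell has type $q$, these ranks include every positive integer in its core.

If $j_0=q$, then $\mathcal S$ is generated by the points $nU_{a_i:n}=a_i-X^q(a_i)$, $0<i<\kappa$. They cut $[0,n]$ into $\kappa$ intervals. Given $\mathcal S$, the remaining points form independent uniform samples on these intervals. If the $i$th cell has type $e$, its core lies in the $i$th interval and contains none of the points $nU_{a_l:n}$, $0<l<\kappa$.

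On a core $[a,a+D]$, let $\bar f$ denote $f$ minus its linear interpolation between the two ends. According to the type of the core,
\begin{equation}\label{pieces}
\bar X^e(x)=Y^e_m\big(\mu(x-a)\big)\qquad\text{or}\qquad\bar X^q(x)=\mu\,Y^q_D(x-a).
\end{equation}
In the first case, $m$ is the number of points in the core, $\mu:=m/D$, and $Y^e_m$ is formed from these points after rescaling. In the second case, $\mu:=n(U_{a+D:n}-U_{a:n})/D$, and $Y_D^q$ is formed from the $D-1$ intermediate order statistics after rescaling. In both cases
\begin{equation}\label{mu}
|\mu-1|=|X^j(a+D)-X^j(a)|/D .
\end{equation}
Let $\mathcal S'$ be generated by $\mathcal S$ and by the values of $X^j$ at the ends of each core of type $j$. By the preceding description, given $\mathcal S'$ the processes $Y$ in \eqref{pieces} are independent and have the laws considered in Lemma~\ref{L}.

\textbf{Step 3: Pasting the bridges.}

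Use \eqref{kmt}, or its quantile version, to attach to the vector $(X^{j_0}(a_i))_{0<i<\kappa}$ a vector $(w_i)$ distributed as $(\sqrt n\,G_n(a_i/n))$. Put $w_0=w_\kappa=0$. Since $X^e(n)=0$ and $X^q(n)=\OP(1)$,
\begin{equation}\label{skeleton}
\max_{0\le i\le\kappa}|X^{j_0}(a_i)-w_i|=\OP(\log n).
\end{equation}
Note that $(w_i)$ depends on the sample only through $\mathcal S$.

Attach to each process $Y$ in \eqref{pieces} the bridge $L$ of Lemma~\ref{L}; take a fresh bridge if $m=0$. On each cell take a fresh Brownian bridge $f$ of length $|\mathcal C|$. If $\Gamma\le g_n$, replace its component $\bar f$ on the core by $\sqrt D\,L((x-a)/D)$. Otherwise leave $f$ unchanged.

Given $\mathcal S'$ and $(w_i)$, the cores are fixed and the processes $L$ are independent standard bridges. So the modified cell processes are conditionally independent Brownian bridges. Their conditional law does not depend on the conditioning, and hence they are independent of $(w_i)$. Let $W$ be their sum with the polygonal interpolation of $(w_i)$. Then $B_n(u):=W(nu)/\sqrt n$ is exactly a standard Brownian bridge.

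\textbf{Step 4: Bounding the error.}

By \eqref{pieces}, on a core of type $e$ or $q$ respectively,
\begin{equation}\label{error}
\begin{aligned}
\bar R^e(x)&=r\big(\mu(x-a)\big)+(\sqrt\mu-1)\bar W(x),\\
\bar R^q(x)&=\mu\,r(x-a)+(\mu-1)\bar W(x).
\end{aligned}
\end{equation}
By \eqref{mod} and \eqref{mu}, $|\mu-1|\le\OP(1)(\log n/D)^{1/2}$, with one random constant for all cores. In particular, all the $\mu$ lie in $[1/2,3/2]$ with probability tending to one. Using \eqref{mod} again, the increment between $x$ and $y$ of either term containing $\bar W$ is at most
\[
\OP(1)(\log n)^{3/2}\Big(\frac{1+|x-y|}{D}\Big)^{1/2}
\le\OP(1)\frac{(\log n)^{3/2}}{g_n^{\rho}}(1+|x-y|)^\rho .
\]
Apply \eqref{weighted} to $r$, conditionally on $\mathcal S'$. Together with the last bound, this proves \eqref{cell} for all cells with $\bar R^j$ in place of $R^j$.

Next, \eqref{osc} with $p=4$ shows that the sum over all cores of $\E(\sup|r|^4\mid\mathcal S')$ is at most $Cn$. Hence, by \eqref{error},
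\begin{equation}\label{barsup}
\max_{\text{cores}}\ \sup|\bar R^j|=\OP(n^{1/4}).
\end{equation}
If $x$ is within distance $\Gamma$ of some $a_i$, then for either type $j$,
\[
|R^j(x)|\le\sup|X^e-X^q|+|X^{j_0}(x)-X^{j_0}(a_i)|+|X^{j_0}(a_i)-w_i|+|W(a_i)-W(x)| .
\]
By \eqref{kiefer}, \eqref{mod}, \eqref{skeleton} and $\Gamma=\OP(\sqrt n)$, the supremum over all such $x$ is $\OP(\omega_n)$. These points include the ends of the cores and everything outside the cores. With \eqref{barsup} and \eqref{kiefer}, this proves \eqref{global}.

It remains to bound the linear part $R^j-\bar R^j$ on a core. For the leading type, its slope is $\OP(\log n)/D$ by \eqref{skeleton}. For the other type, it is $\OP(\omega_n)/D$ by \eqref{global}. Since $|x-y|/D\le(|x-y|/D)^\rho$, the contribution to \eqref{cell} is $\OP(g_n^{-\rho}\log n)$ in the first case and $\OP(\omega_n|\mathcal C|^{-\rho})$ in the second. Both are $\OP(1)$ for the cells allowed in \eqref{cell}. Proposition~\ref{P} is proved.

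\textbf{Step 5: Proof of Theorem~\ref{T1}(i).}

Give the points of $nT_n$ type $e$ and those of $nT_n'$ type $q$. We may pass to closures in $[0,n]$, since this preserves \eqref{gap}. If one set is empty, use a single cell of the other type, and declare that type leading.

Otherwise, the points fall into finitely many consecutive groups of alternating type. By \eqref{gap}, the gap between a group of type $j$ and the group to its left has length at least $cK_j$. Cut each gap at an integer nearest to its midpoint, and give each cell the type of its group. Declare leading a type for which $K_j$ is largest.

For large $n$, every cell has length at least $c\min(K_e,K_q)/3\ge3g_n$. In particular, a cell of non-leading type $j$ has length at least $cK_j/3$. Thus \eqref{cell} applies to every cell, with $\rho=\rho_j$.

Let $x$ be a point of type $j$, lying in the cell $\mathcal C$. Recall that $g_n=o(\min(K_e,K_q))$. If $\mathcal C$ is the first cell, then $[0,x]\subset\mathcal C^\circ$, and \eqref{cell} bounds the whole supremum in \eqref{count}. If not, then $[x-cK_j/3,x]\subset\mathcal C^\circ$, and \eqref{cell} bounds the part with $y\le cK_j/3$. For larger $y$ we have $y^{\rho_j}\ge(c/3)^{\rho_j}\omega_n$, and \eqref{global} bounds the rest. All these bounds are uniform in $x$, which completes the proof of Theorem~\ref{T1}.

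\textbf{Step 6: Proof of Theorem~\ref{T3}(iii).}

Choose $0<u_1<t'<u_2<1$ with $t\notin[u_1,u_2]$. Apply Proposition~\ref{P} with cuts at $\lfloor nu_1\rfloor$ and $\lfloor nu_2\rfloor$, types $e,q,e$, and leading type $e$. This coupling does not depend on $\lambda$, $\nu$ or $\eta$.

For $1/4<\rho\le1/2$ we have $\omega_n=o(n^\rho)$. So \eqref{cell} applies to all three cells. At $x=0,nt,nt',n$, its supremum can be extended to all $y\in[0,n]$ by \eqref{global}. The points $nt$ and $nt'$ give the two increment bounds. The points $0$ and $n$, where $R^e$ vanishes, give \eqref{ord-e}.

Finally, the two approximations of \cite{CsCsHM86} imply that \eqref{ord-e} holds with $\beta_n$ in place of $B_n$, for every exponent below $1/4$. This is a property of the sample alone. The triangle inequality now gives \eqref{ord-q} for $\eta<1/4$.

\subsection{Sets of fixed endpoints}\mbox{}

\textbf{Step 1: Necessity in Theorem~\ref{T2}.}

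Fix a coupling. Let $\tilde R^j$ be the polygonal interpolation of $R^j$ at the integers, and put
\[
\tilde\Delta_n^j(t):=\sup_{0\le y\le nt}\frac{|\tilde R^j(nt)-\tilde R^j(nt-y)|}{(1+y)^{\rho_j}} .
\]
This is a continuous function of $t$. The oscillations of $X^j$ and $W$ over unit intervals have bounded moments of all orders. Hence $R^j-\tilde R^j$ satisfies \eqref{osc}, whatever the coupling. By \eqref{weighted}, for each fixed $t$,
\begin{equation}\label{equiv}
\Delta_n^j(t)\le C_\lambda\tilde\Delta_n^j(t)+\OP(1),\qquad
\tilde\Delta_n^j(t)\le\Delta_n^j(t)+\OP(1).
\end{equation}
For positive integers $M$ and $k$, Fatou's lemma shows that
\[
F^j_{M,k}:=\big\{t\in(0,1):\Pp\{\tilde\Delta_n^j(t)>M\}\le1/k\text{ for all }n\big\}
\]
is closed in $(0,1)$. By \eqref{equiv},
\[
\mathcal E_\nu=\bigcap_k\bigcup_MF^e_{M,k},\qquad\mathcal Q_\eta=\bigcap_k\bigcup_MF^q_{M,k}.
\]
So both sets are $F_{\sigma\delta}$. They lie in the $F_\sigma$ sets $\bigcup_MF^e_{M,3}$ and $\bigcup_MF^q_{M,3}$. At a point common to these two, $\tilde\Delta^e_n(t)+\tilde\Delta^q_n(t)$ would stay below a constant with probability at least $1/3$ for every $n$. This contradicts Theorem~\ref{T3}(i), by \eqref{equiv} and the inequality $\Delta^j_{n,\gamma}\ge\lambda^\gamma\Delta^j_{n,0}$. Thus $(\mathcal E_\nu,\mathcal Q_\eta)$ satisfies (a).

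Condition (b) follows from Theorem~\ref{T1}(ii), applied to two single points, because $d_n(\gamma)\to\infty$ for $\gamma\ge1/4$. Both conditions pass to subsets.

\textbf{Step 2: A coupling for two $F_\sigma$ sets.}

Suppose that $T,T'$ satisfy (a) and (b), and let $A\supset T$ and $A'\supset T'$ be disjoint $F_\sigma$ subsets of $(0,1)$. We can arrange that $A,A'$ also satisfy (b). If $\nu\ge1/4$, intersect $A$ with the interval $\bigcup_{t\in T}(0,t]$ and $A'$ with the interval $\bigcup_{t'\in T'}[t',1)$. If $\eta\ge1/4$, make the symmetric change.

Write $A=\bigcup_mF_m$ and $A'=\bigcup_mF_m'$ as increasing unions of compact sets. For each $m$, the sets $F_m$ and $F_m'$ are at a positive distance. By (b), they satisfy \eqref{gap} with $c=1$ for all large $n$. The same therefore holds for $F_{m(n)}$ and $F'_{m(n)}$ if $m(n)\to\infty$ slowly enough. Theorem~\ref{T1}(i) gives a coupling with $A\subset\mathcal E_\nu$ and $A'\subset\mathcal Q_\eta$. This proves the first assertion of Theorem~\ref{T2}.

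\textbf{Step 3: Removing all other endpoints.}

Choose positive integers $k(n)\le1+\log_2n$ that take every value infinitely often. With $k=k(n)$, consider the blocks $[4ki,4k(i+1)]\subset[0,n]$ that lie at distance at least $\sqrt n$ from $n(F_k\cup F_k')$. On each of them, keep the values of $W$ at the two ends and replace the bridge between them by a fresh one. The new process $W'$ has the same law as $W$.

Let $t\in F_m\cup F_m'$. For those $n$ with $k(n)<m$, the difference $W'-W$ satisfies \eqref{osc} with constants depending only on $m$. By \eqref{weighted}, the weighted error at $t$ changes by $\OP(1)$. For those $n$ with $k(n)\ge m$, the difference vanishes within distance $\sqrt n$ of $nt$, and its supremum is $\OP(\log n)$ by \eqref{mod}. The weighted error then changes by $\oP(1)$. So the new coupling still has $A\subset\mathcal E_\nu$ and $A'\subset\mathcal Q_\eta$.

Now let $t\notin A\cup A'$, and fix $k\ge\lambda$. For all large $n$ with $k(n)=k$, every block meeting $[nt-k,nt]$ has been replaced. Given the sample and $W$, the increment $W'(nt)-W'(nt-k)$ is then normal with variance at least $3k/4$. For either type $j$, the new coupling therefore satisfies
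\[
\Pp\{\Delta_n^j(t)\le M\}\le CMk^{\rho_j-1/2}
\]
for infinitely many $n$. Since $\rho_j<1/2$ and $k$ can be arbitrarily large, $t$ belongs to neither $\mathcal E_\nu$ nor $\mathcal Q_\eta$. These two sets are disjoint by Step~1, so $\mathcal E_\nu=A$ and $\mathcal Q_\eta=A'$.

\textbf{Step 4: Completion of the proof.}

Suppose that $T$ and $T'$ are also $F_{\sigma\delta}$ sets. Write $T=\bigcap_iA_i$ and $T'=\bigcap_iA_i'$, with $F_\sigma$ sets $A_i\subset A$ and $A_i'\subset A'$. Steps 2 and 3 give couplings $\{B_n^{(i)}\}$, $i\ge1$, whose sets of endpoints are exactly $A_i$ and $A_i'$. Attach all of them to the same sample.

Let $N$ be independent of everything else, with $\Pp\{N=i\}=2^{-i}$, and put $B_n:=B_n^{(N)}$. Each $B_n$ is a standard Brownian bridge. The law of each weighted error is the mixture, with weights $2^{-i}$, of its laws under the component couplings. A sequence of such mixtures is tight if and only if every component sequence is tight. Hence
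\[
\mathcal E_\nu=\bigcap_iA_i=T,\qquad\mathcal Q_\eta=\bigcap_iA_i'=T',
\]
and Theorem~\ref{T2} is proved.

\end{document}
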